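# Scheduling Bipartite Tournaments Optimally Takes Time $2^{n^{2-o(1)}}$ under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Bipartite Traveling Tournament Problem (BTTP)*, two leagues of $n$ teams play a double round-robin against each other, and the total travel distance is to be minimized. Hoshino and Kawarabayashi proved that BTTP is NP-complete by hiding a boolean formula in the road trips of a single team. Since one team can be routed optimally in time $2^{O(n)}$, such a proof does not show that scheduling a tournament is any harder than routing one team.

We determine the exponent in the complexity of BTTP up to a logarithmic factor, assuming the Exponential Time Hypothesis (ETH). Dynamic programming solves the problem in time $2^{O(n^2)}$, and we prove that under ETH no exact algorithm runs in time $2^{o(n^2/\log n)}$. The lower bound holds when all distances are 1 or 2, an optimal set of road trips for every team is supplied with the input, and we ask only whether the sum of the individual lower bounds is attained. It also holds for uniform schedules. The proof encodes a 3-SAT formula with $N$ clauses in a tournament with only $O(\sqrt{N\log N})$ teams.

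## 1. Introduction

Suppose that two sports leagues are planning their inter-league games, and that every team has already worked out its cheapest way to visit the stadiums of the other league. The scheduler must now fit such plans together so that no stadium receives two visitors on the same day. How much of the difficulty is left?

This question is as old as the *Traveling Tournament Problem* (TTP) of Easton, Nemhauser, and Trick (2001). Each team on its own faces a vehicle routing problem, and vehicle routing instances with hundreds of customers are routinely solved to optimality. Yet the largest TTP instance with real distances that has been solved has ten teams (Van Bulck, Yang, Goossens, & Trick, 2026). The inter-league variant, BTTP, behaves in the same way. Hoshino and Kawarabayashi (2011), who introduced it, needed ten hours and a special feature of Japanese geography to solve one instance with six teams per league. They asked for an algorithm that routinely solves instances with $n\ge 6$. They also suggested that a bound on the number of trips in an optimal schedule could shrink the search.

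The known complexity results do not account for this contrast. The TTP is NP-hard (Thielen & Westphal, 2011) and APX-hard (Zhao & Xiao, 2023). BTTP is NP-complete (Hoshino & Kawarabayashi, 2011) and can be approximated within $3/2+\varepsilon$ (Zhao & Xiao, 2025). But vehicle routing is NP-hard too. In the NP-completeness proof for BTTP, the number of teams is linear in the number of clauses, and the formula is satisfiable iff one particular team has a cheap set of road trips. That condition can be tested in time $2^{O(n)}$. To our knowledge, no lower bound beyond $2^{\Omega(n)}$ was known for either tournament problem.

In this paper we show that coordinating the teams is much harder than routing them. We reduce a 3-SAT formula with $N$ clauses to an instance of BTTP with $n=O(\sqrt{N\log N})$, in which all distances are 1 or 2 and the routing problem of every team is already solved. Under ETH, it follows that BTTP cannot be solved in time $2^{o(n^2/\log n)}$. This rules out running times such as $2^{O(n)}$ and $(n!)^{O(1)}$, and shows that a plain dynamic program is optimal up to a factor $O(\log n)$ in the exponent. The result is a worst-case statement about exact solutions in general metrics. We do not prove it for the single-league TTP.

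The closest result of this strength that we know is due to Kowalik and Socała (2018), who proved that list edge colouring of $n$-vertex graphs has no $2^{o(n^2)}$ algorithm under ETH. Their reduction stores the formula in the lists, using about $n^2$ colours. A tournament has only $2n$ time slots, and its input has no lists: a distance matrix cannot say when a game is to be played. Our main task is therefore to make the schedule build its own clock, and then to pin about $n^2$ games to that clock using only $O(n)$ teams.

In Section 2, we give the definitions. In Section 3, we compress a formula into a small timetabling problem, and in Section 4 we turn that problem into a tournament. In Section 5, we prove the main theorems. We conclude in Section 6 with some open problems.

## 2. Definitions

Let $X$ and $Y$ be leagues of $n$ teams each, and let $D$ be a symmetric distance matrix on $X\cup Y$. A *schedule* has $2n$ time slots. In each slot, every team plays one team of the other league, subject to three conditions:

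(a) *at-most-three*: no team plays four consecutive home games or four consecutive road games.

(b) *no-repeat*: no two teams meet in consecutive slots.

(c) *each-venue*: every $x\in X$ and $y\in Y$ meet once at the home of $x$ and once at the home of $y$.

A *road trip* is a maximal run of road games. The team leaves home, visits its hosts in order, and returns home. We call each journey between two venues a *leg*. BTTP asks for a schedule that minimizes the total length of all legs. A schedule is *uniform* if in every slot one entire league is at home, and BTTP\* is the restriction of BTTP to uniform schedules.

An *itinerary* for team $t$ is a partition of the other league into ordered road trips of at most three games. The *individual lower bound* $ILB_t$ is the least length of an itinerary for $t$. Every schedule has total distance at least $\sum_t ILB_t$.

A *$(1,2)$-instance* is one in which $n=3m$ for an integer $m$ and any two teams are at distance 1 or 2. Such distances satisfy the triangle inequality. A team with $k$ road trips travels $n+k\ge 4m$ legs, so every schedule has total distance at least $8n^2/3$. We call a schedule *perfect* if equality holds. Equivalently, every road trip has three games and every leg has length 1. In a three-game road trip, the second host is the *middle* and the other two hosts are the *ends*.

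Hoshino and Kawarabayashi (2011) point out the following fact for $n=3$.

**Lemma 1.** *In a perfect schedule, the slots split into $2m$ blocks of three consecutive slots, with one league on the road in the odd blocks and the other in the even blocks. In particular, the schedule is uniform.*

*Proof.* Let $k_i$ road trips begin in slot $i$, where $k_i=0$ for $i\le0$. Exactly $n$ teams are away in each slot, so $k_i+k_{i-1}+k_{i-2}=n$ for $1\le i\le 2n$. By induction, $k_i=0$ unless $i\equiv1\pmod 3$. Hence each team spends each block entirely at home or entirely away, and it alternates by the at-most-three condition. Every $x\in X$ meets every $y\in Y$, so their patterns are opposite. □

We call the $m$ blocks in which $Y$ travels the *rounds*. In each round, every team of $Y$ makes one road trip, and every team of $X$ is a middle once and an end twice.

ETH asserts that for some $\delta>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\delta v})$. It implies that 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ (Impagliazzo, Paturi, & Zane, 2001). Throughout, "bounded" means bounded by an absolute constant, and two instances are *equivalent* if both or neither have a solution. All constructions take polynomial time.

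## 3. From Formulas to Timetables

We first lay the formula out in a square array. The array has many cells, but the positions where a constraint may appear are described separately for rows and for columns.

**Definition 1.** *An* array formula *has a boolean variable $\xi_{i,j}$ for each row $i$ and column $j$. It comes with a graph of bounded degree on the rows, and with a family $\Psi$ of clauses over the columns. Each clause of $\Psi$ has two or three literals, on distinct columns, and each column occurs in a bounded number of clauses. The formula is any conjunction of constraints of the following two kinds:*

(1) *row $i$ satisfies the clause $\psi$, where $\psi\in\Psi$;*

(2) *$\xi_{i,j}=\xi_{i',j}$, where rows $i$ and $i'$ are adjacent.*

*Its* size *is the number of rows plus the number of columns.*

**Lemma 2.** *Every 3-SAT formula with $N\ge2$ clauses can be transformed into an equivalent array formula of size $O(\sqrt{N\log N})$.*

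The proof uses a routing network, a familiar way of giving a formula regular wiring (see, e.g., Polishchuk & Spielman, 1994). It appears in Appendix A.

Next we express both kinds of constraints by counting and disjointness alone.

**Definition 2.** *A* selection instance *has a set $\Lambda$ of $T$ labels and a bounded number of* groups. *Each group has a partition of $\Lambda$ into* classes *of a common size $K\in\{2,3\}$, and it has $T/K$* tracks. *A track $r$ has a demand $\lambda(r,C)\in\{0,1\}$ for each class $C$ of its group. There is also a graph of bounded degree on the tracks, in which adjacent tracks belong to different groups.*

*A solution gives each track $r$ a set $Z_r\subseteq\Lambda$ such that $|Z_r\cap C|=\lambda(r,C)$ for all classes $C$ of its group, and adjacent tracks receive disjoint sets.*

**Lemma 3.** *An array formula of size $k$ can be transformed into an equivalent selection instance with $T=O(k)$.*

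*Proof.* Colour $\Psi$ greedily with a bounded number of colours, so that clauses of the same colour have the same length and share no column. We will create $O(k)$ tracks, and their number does not depend on the number of columns. Add unused columns until the number of columns is a multiple of 3 and at least twice the number of these tracks. Let $\Lambda$ consist of the two literals $j$ and $\bar\jmath$ for every column $j$. Then $6$ divides $T$.

The first group has classes $\{j,\bar\jmath\}$ and one track for each row $i$, with all demands equal to 1. A choice of the sets $Z_i$ is the same as a truth assignment, where $Z_i$ is the set of literals that are *false* in row $i$.

The second group has the same classes, and one track for each pair of adjacent rows $i,i'$. This track is adjacent to tracks $i$ and $i'$. Its demand on $\{j,\bar\jmath\}$ is 1 iff the formula contains the constraint $\xi_{i,j}=\xi_{i',j}$. Such a demand can be met iff one of the two literals is true in both rows.

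Finally, there is one group for each colour. Its classes are the clauses of that colour, extended arbitrarily to a partition of $\Lambda$ into sets of the same size. It has one track for each row $i$, adjacent to track $i$, with demand 1 exactly on those clauses that are imposed on row $i$. Such a demand can be met iff the clause has a true literal in row $i$.

Tracks outside the first group are not adjacent to each other, so the instance is equivalent to the formula. To finish, pad each group to $T/K$ tracks with isolated tracks of zero demand. □

A selection instance still refers to labels by name. In our next problem the periods are interchangeable, just as the rounds of a tournament are.

**Definition 3.** *A* timetabling instance *has a set $P$ of periods, a set $A$ of agents, and a set of jobs, where job $u$ has a* crew *$S_u\subseteq A$. Some pairs of jobs are in* conflict, *and conflicting jobs must have disjoint crews. A* timetable *is a family of injections $\tau_u:S_u\to P$ such that*

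(T1) *$\tau_u(a)\ne\tau_v(a)$ whenever $u\neq v$ and $a\in S_u\cap S_v$;*

(T2) *the sets $Z(u):=\tau_u(S_u)$ and $Z(v)$ are disjoint whenever $u$ and $v$ conflict.*

*The* size *of the instance is the total number of periods, agents, and jobs.*

The key to the next lemma is that the addition table modulo $J$ is determined by its carries. For $0\le y,r<J$, let $c(y,r)=1$ if $y+r\ge J$ and $c(y,r)=0$ otherwise, and put $y\oplus r=y+r-J\,c(y,r)$. Writing $[\cdot]$ for the indicator of a statement, we have
$$c(y,r)=[\,y\oplus r<r\,].\tag{1}$$
Table 1 illustrates the case $J=4$. It is the only Latin square in which the bold cells of each column $r$ hold the symbols smaller than $r$. We prove a version of this fact by a sum of squares, in the spirit of uniqueness arguments in discrete tomography (Fishburn, Lagarias, Reeds, & Shepp, 1991).

| | $r=0$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
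| $y=0$ | 0 | 1 | 2 | 3 |
| $y=1$ | 1 | 2 | 3 | **0** |
| $y=2$ | 2 | 3 | **0** | **1** |
| $y=3$ | 3 | **0** | **1** | **2** |

Table 1: The values $y\oplus r$ for $J=4$, with carries marked in bold.

**Lemma 4.** *A selection instance with $T$ labels can be transformed into an equivalent timetabling instance of size $O(T)$ whose conflict graph has bounded degree.*

*Proof.* There are $T$ periods. For each label $\ell$, create a *marker* job $M_\ell$ whose crew is one new agent. The markers are shared by all groups.

Now consider one group. Let its classes be $C_0,\dots,C_{J-1}$, each of size $K$, and number its tracks $0,\dots,J-1$. List the labels class by class as $\ell_0,\dots,\ell_{T-1}$. We give this group two gadgets.

*The clock.* Create $T$ new agents $0,\dots,T-1$. For $0\le i<T$, create an "early" job $E_i$ with crew $\{a:a+i\ge T\}$ and a "late" job $F_i$ with crew $\{a:a+i<T\}$. These crews have sizes $i$ and $T-i$. The conflicting pairs are
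$$\{E_i,F_i\},\quad \{E_i,F_{i+1}\},\quad \{M_{\ell_i},E_i\},\quad \{M_{\ell_i},F_{i+1}\},$$
where the pairs that would involve $F_T$ are omitted.

*The lanes.* Create $T$ new agents $(y,\kappa)$, with $0\le y<J$ and $0\le\kappa<K$. Call $(y,\kappa)$ *active* for track $r$ if $\kappa=0$ and $\lambda(r,C_{y\oplus r})=1$. Each track $r$ has $K$ *lanes* $(r,k)$, with $0\le k<K$. Each lane consists of four pairwise conflicting jobs $(r,k,c,b)$, with $c,b\in\{0,1\}$. Agent $(y,\kappa)$ belongs to exactly one of their crews, namely the one with $c=c(y,r)$ and with $b=1$ iff the agent is active for $r$. The jobs of the lane with $c=0$ conflict with $E_{rK}$, and those with $c=1$ conflict with $F_{rK}$.

The *outputs* of track $r$ are the jobs $(r,0,0,1)$ and $(r,0,1,1)$. Whenever two tracks are adjacent, each output of one conflicts with each output of the other.

Adjacent tracks lie in different groups and so use different agents. Thus all conflicting jobs have disjoint crews. Since the number of groups is bounded, the size is $O(T)$ and the conflict graph has bounded degree.

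Suppose first that the selection instance has a solution. Take $P=\Lambda$ and schedule $M_\ell$ in period $\ell$. Let clock agent $a$ do its job of index $i$ in period $\ell_{(a+i)\bmod T}$. Then $Z(E_i)=\{\ell_0,\dots,\ell_{i-1}\}$ and $Z(F_i)$ is its complement, so (T1) and (T2) hold for the clock and the markers.

For each pair $(y,r)$, list the class $C_{y\oplus r}$ as $p_0,\dots,p_{K-1}$, starting with its element of $Z_r$ if it has one. Let agent $(y,\kappa)$ do its job of lane $(r,k)$ in period $p_{(\kappa+k)\bmod K}$. Then each of these agents uses every period once, and so does each lane. The conflicts with the clock are respected by (1). The two outputs of track $r$ together occupy exactly $Z_r$, so the remaining conflicts are respected too.

Conversely, suppose we have a timetable, and consider one group. The sets $Z(E_i)$ and $Z(F_i)$ are disjoint and have sizes $i$ and $T-i$, so they are complementary. Put $Z(E_T)=P$. The conflicts give $Z(E_i)\subseteq Z(E_{i+1})$, and they force $M_{\ell_i}$ into the unique period of $Z(E_{i+1})\setminus Z(E_i)$. Hence the markers occupy distinct periods, and we may identify each label with the period of its marker. This identification is the same for all groups. Under it, $Z(E_{rK})=C_0\cup\dots\cup C_{r-1}$.

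For each agent $(y,\kappa)$ and each lane $(r,k)$, record the triple $(y,r,j)$, where $C_j$ is the class of the period in which this agent does its job of this lane. The conflicts with the clock show that every recorded triple satisfies
$$c(y,r)=[\,j<r\,].\tag{2}$$
Each pair $(y,r)$ occurs in $K^2$ records. Each agent $(y,\kappa)$ has $T$ jobs, and so uses every period once by (T1). Hence each pair $(y,j)$ occurs in $K^2$ records. The four jobs of a lane occupy disjoint sets of total size $T$, so each lane uses every period once. Hence each pair $(r,j)$ also occurs in $K^2$ records.

For any triple that satisfies (2), we have
$$(y\oplus r-j)^2=(y\oplus r)^2+(j^2-2yj)-2j\,\bigl(r-J[\,j<r\,]\bigr).$$
The three terms on the right depend only on $(y,r)$, on $(y,j)$, and on $(r,j)$, respectively. Sum each term over its $J^2$ pairs, and let $W$ be the total. Then the left side, summed over all records, equals $K^2W$. On the other hand, the $J^2$ triples $(y,r,y\oplus r)$ satisfy (2) and contain every pair of each kind exactly once. Summing the identity over these triples gives $W=0$.

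It follows that $j=y\oplus r$ in every record. Let $Z_r$ be the set of periods occupied by the outputs of track $r$. The crews of these outputs consist of the agents active for $r$, so $|Z_r\cap C_j|=\lambda(r,C_j)$ for every $j$. By (T2), adjacent tracks receive disjoint sets. □

## 4. From Timetables to Tournaments

In a timetabling instance an agent does only its own jobs, whereas in a tournament every team visits every venue. The following problem bridges this difference. Two permutations $\pi,\pi'$ of a set are *discordant* if $\pi(y)\ne\pi'(y)$ for all $y$.

**Definition 4.** *A* permutation system *consists of a finite set $\Omega$, a bipartite graph $\Gamma$ without isolated vertices, and a set $U_v\subseteq\Omega$ for each vertex $v$ of $\Gamma$. With $s=3|E(\Gamma)|$, we require $2s\le|U_v|\le|\Omega|-2s$ for all $v$.*

*A solution consists of sets $Z_v\subseteq\Omega$ and pairwise discordant permutations $\pi_e$ of $\Omega$, one for each edge $e$, such that $\pi_e(U_v)=Z_v$ whenever $v$ is an endpoint of $e$.*

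We will use a standard consequence of Hall's theorem.

**Lemma 5.** *Let $|B|=|B'|\ge2s$. Suppose that some pairs in $B\times B'$ are forbidden, with each element of $B$ and each element of $B'$ in at most $s$ of them. Then some bijection from $B$ to $B'$ uses no forbidden pair.*

*Proof.* In the bipartite graph of allowed pairs, every degree is at least $|B|/2$. A nonempty subset of $B$ therefore has at least $|B|/2$ neighbours, and a subset with more than $|B|/2$ elements has all of $B'$ as neighbours. So Hall's condition holds. □

**Lemma 6.** *A timetabling instance of size $k$ whose conflict graph has bounded degree can be transformed into an equivalent permutation system with $|\Omega|=O(k)$.*

*Proof.* Let the instance have agent set $A$ and $T$ periods. We first enlarge it so that it has as many periods as agents. Add disjoint sets $Q_0,Q_1,Q_2$ of new agents, with $|Q_0|=T$ and $|Q_1|=|Q_2|=2s$. Here $s=3|E(\Gamma)|$ for the graph $\Gamma$ defined below, which does not depend on the sizes of these sets. Put $\Omega_0=A\cup Q_0\cup Q_1\cup Q_2$, and allow $|\Omega_0|$ periods.

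Add jobs $w_0,w_1,w_2$ with crews $Q_0,Q_1,Q_2$, and add $|A|$ *blocker* jobs, each with crew $A$. Every blocker conflicts with $w_0$. Each of $w_1$ and $w_2$ conflicts with all other jobs.

The enlarged instance is equivalent to the original one. In any of its timetables, $w_1$ and $w_2$ leave $|A|+T$ periods for the other jobs. Job $w_0$ occupies $T$ of them, and the blockers are confined to the other $|A|$. Each agent of $A$ does all the blockers, and so is busy in all of those $|A|$ periods. Hence the original jobs take place in the $T$ periods of $Z(w_0)$. Conversely, given an original timetable, put $w_0$ on its $T$ periods, put the blockers on $|A|$ new periods according to a Latin square, and put $w_1$ and $w_2$ on the rest.

Properly colour the enlarged conflict graph with a bounded number of colours $1,\dots,\chi$. This is possible because the original graph has bounded degree and the new jobs need at most four more colours. Let $\Omega$ be the disjoint union of $\Omega_0$ and new sets $\Pi_0,\dots,\Pi_\chi$, each of size $2s$.

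For each job $u$, the graph $\Gamma$ has a left vertex $u^L$ and a right vertex $u^R$, both with the set $S_u\cup\Pi_{\mathrm{col}(u)}$. It has one more right vertex $f$, with $U_f=\Omega_0$. Its edges are $u^Lu^R$ and $u^Lf$ for every job $u$, together with one edge $u^Lv^R$ for every conflicting pair $\{u,v\}$. Then $s=O(k)$ and $|\Omega|=O(k)$. Every set $U_v$ has at least $2s$ elements and misses $\Pi_0$, as Definition 4 requires.

Suppose the system has a solution. The edge $u^Lu^R$ gives $Z_{u^L}=Z_{u^R}$. If $u$ and $v$ conflict, their sets are disjoint, and so the edge $u^Lv^R$ gives $Z_{u^L}\cap Z_{v^L}=\emptyset$. Take $Z_f$, which has $|\Omega_0|$ elements, as the set of periods. Let $\tau_u$ be the restriction of $\pi_{u^Lf}$ to $S_u=U_{u^L}\cap U_f$. Its image is $Z_{u^L}\cap Z_f$, so (T2) holds. Discordance gives (T1).

Conversely, take a timetable of the enlarged instance with period set $\Omega_0$. Put $Z_f=\Omega_0$ and $Z_{u^L}=Z_{u^R}=Z(u)\cup\Pi_{\mathrm{col}(u)}$. An edge $vv'$ divides $\Omega$ into four *cells* according to membership in $U_v$ and $U_{v'}$. It also divides $\Omega$ into four corresponding cells according to membership in $Z_v$ and $Z_{v'}$. Corresponding cells have equal sizes, because $|Z_v|=|U_v|$ for every vertex and $|Z_v\cap Z_{v'}|=|U_v\cap U_{v'}|$ for each of the three kinds of edges. We must map each cell bijectively onto its counterpart.

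On the cell $S_u$ of the edge $u^Lf$, use $\tau_u$. By (T1), no two of these partial maps agree anywhere. Every other nonempty cell contains one of the sets $\Pi_0,\dots,\Pi_\chi,Q_1,Q_2$, and so has at least $2s$ elements. Treat these cells one at a time with Lemma 5, forbidding the pairs already used by other edges. Each other edge forbids at most one pair at each element on either side, so the lemma applies. □

We now build the tournament. The points of $\Omega$ will index both the visiting teams and the rounds, and $\pi_e$ will record when one particular venue is visited.

**Lemma 7.** *A permutation system with $|\Omega|=m$ can be transformed into a $(1,2)$-instance with $n=3m$, together with an itinerary of length $4m$ for every team, such that the instance has a perfect schedule iff the system has a solution.*

*Proof.* Call the two sides of $\Gamma$ $L$ and $R$. If $\sigma$ is one side, $\bar\sigma$ denotes the other. Let $Y=\Omega\times\{0,L,R\}$, and call the second coordinate the *type* of a team.

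*The league $X$.* There are $m$ *sites*, and $X$ has three teams per site. Each edge of $\Gamma$ is a site. Each pair consisting of an edge and one of its endpoints has a *switch*, which counts as two sites. The remaining $m-5|E(\Gamma)|$ sites are *blank*. This number is nonnegative since $m\ge4s$.

An edge site or blank site $g$ has the teams $a_g^0,a_g^L,a_g^R$. Let $v$ be a vertex on side $\sigma$, with incident edges $e_1,\dots,e_d$ indexed modulo $d$. Write $p_i=a_{e_i}^\sigma$. The switch of $(v,e_i)$ has six new teams $q_i,h_0,h_1,\alpha,\beta,\gamma$, where we suppress the index $i$ on the last five. We call the teams $p_i$ and $q_i$ the *ports* of $v$. They will play the role of the cyclic variable gadget of Itai, Perl, and Shiloach (1982), but they will enforce consistency among the visitors in one round.

A *state* is a function $z:V(\Gamma)\to\{0,1\}$. For each state, we assign to every site one three-team path of each type, as follows.

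- At an edge site or blank site $g$, the path of type $L$ is $(a_g^0,a_g^L,a_g^R)$, and the path of type $R$ is $(a_g^0,a_g^R,a_g^L)$.
- At a blank site $g$, the path of type 0 is $(a_g^L,a_g^0,a_g^R)$.
- At an edge site $e$, the path of type 0 has middle $a_e^0$ and one end for each endpoint $v$ of $e$. If $e$ is the edge $e_i$ of $v$, this end is $p_i$ when $z(v)=0$ and $q_i$ when $z(v)=1$.
- At a switch, the paths are given by Table 2.

| | type $0$ | type $\sigma$ | type $\bar\sigma$ |
|---|---|---|---|
| first site, $z(v)=0$ | $(q_i,h_0,h_1)$ | $(\beta,\alpha,h_1)$ | $(\alpha,h_1,h_0)$ |
| first site, $z(v)=1$ | $(p_{i+1},h_1,h_0)$ | $(\beta,\alpha,h_1)$ | $(\alpha,h_0,h_1)$ |
| second site | $(\alpha,\beta,\gamma)$ | $(h_0,q_i,\gamma)$ | $(q_i,\gamma,\beta)$ |

Table 2: The paths at the switch of $(v,e_i)$, for a vertex $v$ on side $\sigma$.

By inspection, every state has two properties:

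(P1) The $m$ paths of any one type partition $X$.

(P2) Among all $3m$ paths, every team of $X$ is a middle once and an end twice.

Let $G$ be the graph on $X$ formed by the edges of all these paths, over all states. Table 3 lists the neighbourhoods that we need.

| team | neighbours in $G$ |
|---|---|
| $\alpha$ | $\beta,\ h_0,\ h_1$ |
| $\beta$ | $\alpha,\ \gamma$ |
| $\gamma$ | $\beta,\ q_i$ |
| $h_0$ | $h_1,\ \alpha,\ q_i$ |
| $h_1$ | $h_0,\ \alpha,\ p_{i+1}$ |
| $p_i$ | $a^0_{e_i},\ a^{\bar\sigma}_{e_i}$, and the team $h_1$ of switch $i-1$ |
| $a^0_{e_i}$ | $p_i,\ q_i$, and the two corresponding ports of the other endpoint of $e_i$ |

Table 3: Neighbourhoods at the switch of $(v,e_i)$.

*The distances.* Give each $y\in\Omega$ the state $z_y$ defined by $z_y(v)=[\,y\in U_v\,]$. The *centres* of a team $(y,\theta)\in Y$ are the middles of the $m$ paths of type $\theta$ in state $z_y$. We set the distances as follows.

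- Two teams of $X$ are at distance 1 if they are adjacent in $G$, and at distance 2 otherwise.
- Any two teams of $Y$ are at distance 1.
- A team of $Y$ is at distance 2 from its centres, and at distance 1 from the rest of $X$.

By (P1), the paths of type $\theta$ in state $z_y$ form an itinerary of length $4m$ for $(y,\theta)$. By (P2), each $x\in X$ is a centre of exactly one of $(y,0),(y,L),(y,R)$. Visiting these three teams together, with that one in the middle, gives $x$ an itinerary of length $4m$.

*From a solution to a perfect schedule.* Start with the permutations $\pi_e$. For each first site $g$ of a switch of a vertex $v$, choose a permutation $\pi_g$ that is discordant with all earlier ones and satisfies $\pi_g(U_v)=Z_v$. It exists by Lemma 5, applied to $U_v$ and $Z_v$ and then to their complements, because there are fewer than $s$ earlier permutations. We now have $s$ permutations. The pairs that they leave unused form an $(m-s)$-regular bipartite graph, which splits into $m-s$ perfect matchings by König's theorem. Assign these to the remaining sites, whose paths do not depend on the state.

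Identify $\Omega$ with $\{1,\dots,m\}$. For all $y,t\in\Omega$, exactly one site $g$ has $\pi_g(y)=t$. In round $t$, let team $(y,\theta)$ travel the path of type $\theta$ at this site in state $z_y$. By (P1), each team of $Y$ visits each team of $X$ once.

Define the state $z^t$ by $z^t(v)=[\,t\in Z_v\,]$. If $\pi_g(y)=t$, then $z_y$ and $z^t$ agree on every vertex on which the paths of $g$ depend. Hence the road trips of round $t$ are exactly the $3m$ paths of state $z^t$. By (P2), joining the two ends of each path gives a 2-regular multigraph on $X$. Orient each of its cycles, and let the teams travel in these directions. Every team of $X$ is then visited once as a first host, once as a middle, and once as a last host. So round $t$ consists of three perfect matchings between $X$ and $Y$.

Play these three matchings at the venues of $X$ in slots $6t-5,6t-4,6t-3$. Play them again, in the same order, at the venues of $Y$ in slots $6t-2,6t-1,6t$. The at-most-three and each-venue conditions clearly hold. The $3m$ matchings are pairwise disjoint and consecutive slots use different ones, so no-repeat holds.

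Every leg of a team in $Y$ has length 1. A team $x\in X$ begins and ends each road trip at teams of which it is not a centre, and all distances within $Y$ are 1. Thus the schedule is perfect.

*From a perfect schedule to a solution.* In a perfect schedule, the road trips of a team of $Y$ are $m$ disjoint paths of $G$, and none of its centres is an end. The team has $m$ centres, so its middles are exactly its centres. We make two claims.

(i) *At every edge site and every switch, team $(y,0)$ travels the paths of type 0 of the state $z_y$, in one direction or the other.*

Consider a switch of a vertex $v$, and let $b=z_y(v)$. The centre $\beta$ has only two neighbours, which forces the trip $(\alpha,\beta,\gamma)$. The centre $h_b$ then has only two neighbours left, which forces the trip in Table 2. So the switches of $v$ use all the ports $q_i$ if $b=0$, and all the ports $p_i$ if $b=1$. This leaves each centre $a_e^0$ with only its two prescribed ends.

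(ii) *Let $v$ be on side $\sigma$. At the switch of $(v,e_i)$, every team of type $\bar\sigma$ makes one trip on $\{q_i,\gamma,\beta\}$ with middle $\gamma$, and one trip on $\{\alpha,h_0,h_1\}$ with middle $h_0$ or $h_1$. It visits $p_i$ on its trip with middle $a_{e_i}^{\bar\sigma}$.*

The centre $\gamma$ has only two neighbours, which gives the first trip. Exactly one of $h_0,h_1$ is a centre of this team. By Table 3, it is the only centre adjacent to $\alpha$, and the only centre adjacent to the other of $h_0,h_1$. This gives the second trip. Since the same holds at switch $i-1$, the only centre that can serve $p_i$ is $a_{e_i}^{\bar\sigma}$.

Now fix a round and a vertex $v$ on side $\sigma$. Recall that in this round, every team of $X$ is a middle once and an end twice. The ports of $v$ are centres of every team of type $\sigma$, so they are never ends for such a team. The teams $\gamma$ and $a_{e_i}^{\bar\sigma}$ are centres only for type $\bar\sigma$. By (ii), each port is therefore an end of exactly one trip of type $\bar\sigma$ in this round. Hence *each port is an end of exactly one trip of type 0.*

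Similarly, $\alpha$ is never an end for type $\sigma$. By (i), it is an end of exactly one trip of type 0 in this round, namely the trip with middle $\beta$. So it is an end of exactly one trip of type $\bar\sigma$. By (ii), exactly one of the two trips with middles $h_0$ and $h_1$ has type $\bar\sigma$. The other has type 0, and by (i) it uses $q_i$ or $p_{i+1}$.

The trip with middle $a_{e_i}^0$ has type 0, and by (i) it uses exactly one of $p_i$ and $q_i$. Suppose it uses $q_i$. Then the trip of type 0 that we just found at switch $i$ must use $p_{i+1}$. Hence the trip with middle $a^0_{e_{i+1}}$ uses $q_{i+1}$. Going around the cycle, we see that either all of the trips with middles $a^0_{e_1},\dots,a^0_{e_d}$ use their port $q_i$, or none of them does.

Identify the rounds with $\Omega$, and let $Z_v$ be the set of rounds in which they all do. Let $\pi_e(y)$ be the round in which $(y,0)$ visits $a_e^0$. Since $a_e^0$ is a middle once per round, $\pi_e$ is a permutation. These permutations are pairwise discordant, because a team has only one middle per round. By (i), team $(y,0)$ visits $a^0_{e_i}$ together with $q_i$ iff $y\in U_v$. Therefore $\pi_{e_i}(U_v)=Z_v$, and we have a solution. □

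## 5. The Complexity of BTTP

With the lemmas in place, we obtain our main result.

**Theorem 1.** *There is a polynomial-time algorithm that transforms a 3-SAT formula with $N\ge2$ clauses into a $(1,2)$-instance with $n=O(\sqrt{N\log N})$ teams per league, together with an itinerary of length $ILB_t=4n/3$ for every team $t$, such that the following statements are equivalent:*

(i) *The formula is satisfiable.*

(ii) *The optimal value of BTTP is $\sum_t ILB_t=8n^2/3$.*

(iii) *The optimal value of BTTP\* is $\sum_t ILB_t=8n^2/3$.*

*Proof.* Apply Lemmas 2, 3, 4, 6, and 7 in turn. Every step after the first increases the size by at most a constant factor. The itineraries of Lemma 7 are optimal, since every itinerary has at least $4n/3$ legs. The formula is satisfiable iff a perfect schedule exists, which is statement (ii). Perfect schedules are uniform by Lemma 1, so (ii) and (iii) are equivalent. □

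In the next theorem we omit factors polynomial in the length of the input. Part (a) is a routine dynamic program in the style of Held and Karp (1962).

**Theorem 2.**

(a) *All the values $ILB_t$ can be computed in time $2^n$. Both BTTP and BTTP\* can be solved in time $2^{2n^2+O(n\log n)}$.*

(b) *Assuming ETH, neither BTTP nor BTTP\* can be solved in time $2^{o(n^2/\log n)}$. This holds even for deciding whether a $(1,2)$-instance, given with an optimal itinerary for each team, has a schedule of total distance $\sum_t ILB_t$.*

*Proof.* (a) The cheapest way for a team to visit a given set of opponents is found by trying all $O(n^3)$ choices of its last road trip. There are $2^n$ such sets.

For the tournament, there are $2n^2$ games, and at most $n!\,2^n$ ways to fill one slot. Describe an initial segment of a schedule by the set of games played so far and the contents of its last three slots. This information determines which slots may follow and how much travel each of them adds. It also determines the cost of returning home at the end. An optimal schedule is therefore a shortest path in an acyclic graph with $2^{2n^2+O(n\log n)}$ vertices and arcs. For BTTP\*, we allow only those slots in which one entire league is at home.

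(b) If $n=O(\sqrt{N\log N})$, then $n^2/\log n=O(N)$. By Theorem 1, an algorithm with the stated running time would solve 3-SAT with $N$ clauses in time $2^{o(N)}$. □

Theorem 2 gives a worst-case counterpart to the contrast described in the introduction. Vehicle routing with $k$ customers can be solved in time $2^{O(k)}$ by dynamic programming over subsets. So under ETH, BTTP cannot be reduced in polynomial time to routing problems with $o(n^2/\log n)$ customers.

The theorem also limits what can be gained by bounding the number of trips. A perfect schedule has the fewest legs possible, and by Lemma 1 its home and road patterns are known in advance, up to exchanging the leagues. The lower bound therefore applies even when the search is restricted to such schedules.

Finally, the same reduction shows that the distance matrix cannot be made much smaller by preprocessing.

**Corollary 1.** *Let $0<\varepsilon<1$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time algorithm transforms the question of whether a $(1,2)$-instance has a perfect schedule into an equivalent instance, of any fixed decision problem, with $O(n^{2-\varepsilon})$ bits.*

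*Proof.* Dell and van Melkebeek (2014) proved that unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, there is no $\delta>0$ for which 3-SAT on $v$ variables has such a transformation to $O(v^{3-\delta})$ bits. A formula on $v$ variables has $O(v^3)$ distinct clauses. Theorem 1 turns it into an instance with $n=O(v^{3/2}\sqrt{\log v})$, and then $n^{2-\varepsilon}=O(v^{3-\varepsilon})$. □

## 6. Conclusion

We have shown that, under ETH, the time needed to solve BTTP exactly is exponential in nearly the number of games, while the time needed to route one team is at most exponential in the number of teams. In our instances, all of the difficulty lies in coordinating the teams. The constants in the reduction are large, so the result does not preclude fast algorithms for particular small leagues. We close with three problems.

A factor of $\log n$ separates the exponents in Theorem 2. A $(1,2)$-instance is described by $O(n^2)$ bits, so our reduction turns $N$ clauses into $O(N\log N)$ bits, which is the usual length of the formula itself. A polynomial-time reduction to $(1,2)$-instances with $n=O(\sqrt N)$ would compress every such formula to $O(N)$ bits, and we know of no way to do that. Larger distances might help.

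**Problem 1.** *Can BTTP be solved in time $2^{o(n^2)}$?*

Our proof relies on Lemma 1, which has no direct analogue in a single league, where no two teams can have the same home and road pattern.

**Problem 2.** *Assuming ETH, does the TTP on $n$ teams require time $2^{n^{2-o(1)}}$?*

Our distance matrices also encode far more independent choices than the positions of teams on a map would naturally provide.

**Problem 3.** *Can BTTP be solved in time $2^{O(n\log n)}$ when the teams are points in the Euclidean plane?*

## Appendix A.

Here we prove Lemma 2.

*Proof.* By a transformation of Tovey (1984), which increases the size by a constant factor, we may assume that every clause has exactly three distinct variables and that every variable occurs in at least one and at most four clauses. From now on, let $N$ denote the number of variables. An *incidence* is a pair $(C,v)$ in which variable $v$ occurs in clause $C$.

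Let $q=2^\ell\ge32$ be the least power of two with $q^2\ell\ge64N$. Then $q^2\ell=O(N)$, and so $q\ell=O(\sqrt{N\log N})$.

The Beneš network has $(2\ell+1)q$ vertices and maximum degree 4, with $q$ inputs and $q$ outputs. For every bijection from the inputs to the outputs, it contains vertex-disjoint paths joining each input to its image, and these paths can be found in polynomial time (Beneš, 1964; Leighton, 1992, Section 3.2).

Form a graph $B$ from this network in two steps. Attach to each input a path of $\ell$ new vertices, called a *tail*. Then join the outputs, in order, by a path. The $q\ell$ tail vertices are the *terminals*. The graph $B$ has bounded degree and $O(q\ell)$ vertices. Terminals on distinct tails can be joined to any prescribed distinct outputs by vertex-disjoint paths, each containing just one output.

We will give each variable $v$ a terminal $c(v)$ and each clause $C$ a terminal $r(C)$ so that, for any two different incidences $(C,v)$ and $(C',v')$:

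(A1) if $r(C)=r(C')$, then $c(v)$ and $c(v')$ lie on different tails;

(A2) if $c(v)=c(v')$, then $r(C)$ and $r(C')$ lie on different tails.

First place the variables one at a time, so that no terminal receives more than $q/32$ of them and variables sharing a clause lie on different tails. At each step, at most $32N/q\le q\ell/2$ terminals are full. A variable shares a clause with at most eight others, which excludes at most $8\ell\le q\ell/4$ more terminals. So a terminal is always available. Afterwards, the variables at any one terminal have at most $q/8$ incidences, and those on any one tail have at most $q\ell/8$.

Now place the clauses one at a time. Two incidences of the same clause satisfy (A1) and (A2) already. For a new clause, (A1) excludes at most one terminal for each earlier incidence whose variable lies on one of three given tails. This excludes at most $3q\ell/8$ terminals. Condition (A2) excludes at most one tail for each earlier incidence whose variable lies at one of three given terminals. This again excludes at most $3q\ell/8$ terminals. So a terminal is always available.

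The rows of the array are the vertices of $B$, and $B$ is the graph on the rows. There are two columns for each vertex $j$ of $B$, and we denote their entries in row $i$ by $\eta_{i,j}$ and $\zeta_{i,j}$. The family $\Psi$ consists of:

- the two clauses expressing $\eta_j=\zeta_j$, for each vertex $j$;
- the two clauses expressing $\zeta_j=\zeta_{j'}$, for each edge $jj'$ of $B$;
- all eight clauses on the $\zeta$-columns of outputs $3k-2,3k-1,3k$, for each $k\le q/3$.

Each column occurs in a bounded number of these clauses, and the array has size $O(q\ell)$. We impose three families of constraints.

1. For each terminal $j$, consider the incidences $(C,v)$ with $c(v)=j$. By (A2), we can route their terminals $r(C)$ along disjoint paths to outputs, with the incidences of each variable going to consecutive outputs. Adding the edges between these consecutive outputs gives vertex-disjoint trees, one for each variable with $c(v)=j$. Impose $\eta_{i,j}=\eta_{i',j}$ for every edge $ii'$ of these trees.

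2. For each terminal $i$, consider the incidences $(C,v)$ with $r(C)=i$. By (A1), we can route their terminals $c(v)$ along disjoint paths, with the incidences of the $k$th such clause going to outputs $3k-2,3k-1,3k$. Impose $\zeta_{i,j}=\zeta_{i,j'}$ for every edge $jj'$ of these paths. On each such triple of outputs, impose in row $i$ the clause with the same signs as the clause routed there.

3. For each incidence $(C,v)$, impose $\eta_{r(C),c(v)}=\zeta_{r(C),c(v)}$.

For each variable $v$, the equalities tie together exactly the entries on the tree of $v$ and on the paths of its incidences. These sets of entries are disjoint for different variables, and all other entries are unconstrained. The remaining constraints are the clauses of the given formula, written on representatives of these sets. Hence the array formula is equivalent to the given formula. □
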